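# Ledoit-Wolf linear shrinkage with unknown mean: minimax regret from two moments, in any dimension

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This work concerns linear shrinkage of the sample covariance matrix when the mean is unknown. Oriol and Miot proved that their estimator converges in quadratic mean to the best linear combination of the sample covariance and the identity. They assume a bounded ratio of dimension to sample size, eighth moments, and a condition on cross-moments. We remove the first and third assumptions, lower the second to any moment $q>2$, and find the optimal rate. Uniformly in the dimension, the minimax regret is of order $n^{-\gamma(q)}$, where $\gamma(q)=1-2/q$ for $q\le4$, $\gamma(q)=3/2-4/q$ for $4\le q\le8$, and $\gamma(q)=1$ for $q\ge8$. Their estimator attains this rate for $q\ge4$. After a tuning-free change of its trace, it attains it for every $q$. Finally, we show that three other standard versions of the estimator fail without a restriction on the dimension.

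## 1. Introduction and related work

When the dimension $p$ is not small compared with the number of samples $n$, the sample covariance $S$ is a poor estimate of the covariance $\Sigma$. The linear shrinkage of Ledoit and Wolf [1] replaces it by $\rho_1I+\rho_2S$, with coefficients computed from the data. There are two benchmarks for such a rule. The risk oracle $\Sigma^*$ uses the best deterministic coefficients. The loss oracle $\Sigma^{**}$ uses the best coefficients for the sample at hand, and so has the smaller loss.

Convergence to both oracles was proved in [1] for a known mean, and by Oriol and Miot [2, Theorems 2 and 3] for an unknown mean. These theorems give no rate. They require $p/n$ to be bounded, the principal components to have eighth moments, and products of distinct components to be almost uncorrelated. It is remarked in [2], on the basis of simulations, that four moments appear to be enough.

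Several works relax some of these hypotheses in exchange for others. Bodnar, Gupta and Parolya [3] obtain almost sure optimality with $4+\varepsilon$ moments, for linear images of vectors with independent entries and $p/n\to c$. Touloumis [4] estimates the oracle intensity consistently with no restriction on $p/n$, in a linear model whose mixed moments factorize up to order four. Bartz and Müller [5] allow more general spectra, under high-order moment conditions. Gaussian and elliptical models are treated in [6, 7], and Lewis [8] extends the Gaussian formulas to finite fourth moments.

In finite samples, Utpala and Sriperumbudur [9] give inequalities relative to the risk oracle for Hilbert-valued U-statistics, using Bernstein-type bounds. Fonseca [10] considers the Ledoit-Wolf intensity with an infinite fourth moment, in connection with minimum-variance portfolios. We know of no earlier convergence theorem to $\Sigma^{**}$ in that regime, and of no minimax rate for this oracle under moment conditions alone.

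We ask how fast $\Sigma^{**}$ can be approached when nothing is assumed except a moment of order $q$. We answer with upper and lower bounds that match up to universal constants. In particular, the eighth-moment assumption of [2], taken alone, gives the rate $1/n$, and eight is the smallest order of moment that gives this rate uniformly in the dimension. We also prove an oracle inequality valid for every distribution with a covariance matrix.

The proofs in [1, 2] show that the numerator and the denominator of the intensity each converge. With heavy tails or very large $p$ they need not, so we bound the error by a self-normalized U-statistic instead. The tools are classical: Hoeffding's variance bound and permutation representation [11, 12], the Hájek projection [13], the inequalities of Bessel and Hardy, the median of means [14], and Le Cam's two-point method [15].

## 2. Notation, definitions and hypotheses

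We keep the conventions of [1, 2] but drop the index $n$, since most statements are non-asymptotic. Throughout, $n\ge6$ and $p\ge2$. The letters $C,c$ denote positive universal constants, and $0/0=0$.

**Notation 1.** The observations $x_1,\dots,x_n\in\mathbb R^p$ are iid with finite covariance $\Sigma=\Gamma\Lambda\Gamma^\top$, where $\Gamma$ is orthogonal and $\Lambda=\mathrm{diag}(\lambda_1\ge\dots\ge\lambda_p)$. We write $y_{ik}$ for the $i$-th coordinate of $\Gamma^\top(x_k-\mathbb Ex_k)$. If eigenvalues are repeated, any choice of $\Gamma$ is allowed.

**Notation 2.** For $p\times p$ matrices, $\langle A,B\rangle=\mathrm{tr}(AB^\top)/p$ and $\|A\|^2=\langle A,A\rangle$. The unnormalized Euclidean norm and inner product of vectors, matrices and tensors are $|\cdot|$ and $(\cdot,\cdot)$.

**Notation 3.** For a function of the sample, $\mathbb A[\cdot]$ is its average over the $n!$ orderings of the observations. We set $h_{kl}=\frac12(x_k-x_l)(x_k-x_l)^\top$.

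For comparison, the hypotheses of [2] are the following. None of them is in force unless stated.

**Assumption 1.** $p/n\le K_1$.

**Assumption 2.** $\frac1p\sum_i\mathbb E[y_{i1}^8]\le K_2$.

**Assumption 3.** The mean of $\mathrm{Cov}[y_{i1}y_{j1},y_{k1}y_{l1}]^2$ over quadruples of distinct indices is $o(n/p^2)$.

Our bounds are expressed through three quantities.

**Definition 1** (*Moment parameters*). For $2\le q<\infty$,
$$M_q=\frac1p\sum_{i=1}^p\|y_{i1}\|_{L^q}^4,\qquad \tau=\frac1{np}\,\mathbb E\Big[\max_{k\le n}\sum_{i=1}^p(\lambda_i+\|\Sigma\|)\,y_{ik}^2\Big],\qquad \omega^2=\sup_{\|A\|\le1}\mathbb V[\langle h_{12},A\rangle].$$

The parameter $M_q$ is nondecreasing in $q$, with $M_2=\|\Sigma\|^2$. Assumption 2 implies $M_8\le\sqrt{K_2}$. The parameter $\tau$ is always finite, since $\tau\le2\|\Sigma\|^2$.

**Definition 2** (*Scalars*). Let $\tilde x_k=x_k-\frac1n\sum_lx_l$ and $S=\frac1{n-1}\sum_k\tilde x_k\tilde x_k^\top=\mathbb A[h_{12}]$. Set
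$$\mu=\langle\Sigma,I\rangle,\quad\alpha=\|\Sigma-\mu I\|,\quad\beta^2=\mathbb E\|S-\Sigma\|^2,\quad\delta^2=\alpha^2+\beta^2,$$
$$m=\langle S,I\rangle,\quad d=\|S-mI\|,\quad\alpha_2=\langle S-mI,\Sigma-\mu I\rangle,\quad \bar b^2=\frac1{n^2}\sum_k\Big\|\frac n{n-1}\tilde x_k\tilde x_k^\top-S\Big\|^2.$$

**Definition 3** (*Oracles and regret*). The loss oracle is the orthogonal projection of $\Sigma$ on $\mathrm{span}(I,S)$:
$$\Sigma^{**}=\mu I+\frac{\alpha_2}{d^2}(S-mI).$$
When $\beta<\infty$, the risk oracle is $\Sigma^*=\mu I+\frac{\alpha^2}{\delta^2}(S-\mu I)$, with risk $\alpha^2\beta^2/\delta^2$. The regret of an estimator $\hat\Sigma$ is
$$\mathrm{Reg}(\hat\Sigma)=\mathbb E\|\hat\Sigma-\Sigma^{**}\|^2.$$

**Remark 1.** Suppose $\hat\Sigma\in\mathrm{span}(I,S)$, with random coefficients allowed. Pythagoras' theorem gives $\|\hat\Sigma-\Sigma\|^2=\|\Sigma^{**}-\Sigma\|^2+\|\hat\Sigma-\Sigma^{**}\|^2$. The regret therefore bounds the excess risk of $\hat\Sigma$ over every other linear shrinkage rule, including $\Sigma^*$.

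**Definition 4** (*The estimator LW_u of [2]*). Let
$$b^2=\frac{(n-1)^2}{(n-2)(n-3)}\,\bar b^2-\frac{d^2+m^2}{n(n-2)}-\frac{(n-1)\,p\,m^2}{n(n-2)(n-3)}.\tag{1}$$
This is the statistic of [2, Lemma 9] with its coefficients simplified, and it may be negative. Let $s$ be the point of $[0,1]$ nearest to $1-b^2/d^2$, with $s=0$ if $d=0$. Then
$$S^*=mI+s(S-mI).$$

If the fourth moment is infinite, $m$ has infinite variance, and so $\mathrm{Reg}(S^*)=\infty$. We will see that the trace is the only part of $S^*$ that needs repair.

**Definition 5** (*Median-trace estimator*). Take three fixed disjoint groups of $\lfloor n/3\rfloor$ observations, compute the statistic $m$ in each, and let $\tilde m$ be the median of the three values. Set
$$S^\dagger=(\tilde m-sm)_+\,I+sS.$$

The matrix $S^\dagger$ is positive semidefinite, translation-invariant and rotation-equivariant. It has the same traceless part as $S^*$.

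## 3. Theoretical results

Four lemmas lead to the main theorems. The proofs are in the Appendix. The central objects are
$$U=\mathbb A[\langle h_{12}-\Sigma,h_{34}-\Sigma\rangle],\qquad H=\frac1n\mathbb A[\|h_{12}\|^2],\qquad R=\frac{|U|}{\sqrt{|U|+H}}.$$
Thus $U$ is a degenerate U-statistic and $R$ is a self-normalized version of it. We also write $Q=\mathbb A[\langle h_{12},h_{34}\rangle]\ge0$.

The first lemma is algebraic. Its first identity amounts to the closed form, given in [17], of the unbiased estimator of $\mathrm{tr}\,\Sigma^2$ used in [16].

**Lemma 1.** *For every sample, $b^2=\|S\|^2-Q$, $\;U=\|S-\Sigma\|^2-b^2$, and $H\le4b^2+5d^2$.*

Set $e=m-\mu$, $\ell=\langle S-\Sigma,\Sigma-\mu I\rangle/\alpha$ and $T=|sd-\alpha_2/d|$. Separating traces from traceless parts gives
$$\|S^*-\Sigma^{**}\|^2=e^2+T^2,\qquad\|S^\dagger-\Sigma^{**}\|^2=\big(\max(\tilde m,sm)-\mu\big)^2+T^2.\tag{2}$$
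The next lemma is also deterministic. It removes the random denominator $d$ from the problem.

**Lemma 2.** *For every sample,*
$$T\le C\big(R+\min(|\ell|,\alpha)+\min(|e|,\alpha)\big),\qquad(sm-\mu)_+\le C\big(R+\min(|e|,\|\Sigma\|)\big).$$

The right-hand sides are square integrable as soon as $\Sigma$ exists.

**Lemma 3.** *Each of*
$$\mathbb E[R^2],\quad\mathbb E[\min(\ell^2,\alpha^2)],\quad\mathbb E[\min(e^2,\|\Sigma\|^2)],\quad(\mathbb E|e|)^2,\quad\mathbb E[(\tilde m-\mu)^2]$$
*is at most $C\tau$. Moreover, $\mathbb E[R^2]\le C\omega^2/n$.*

**Theorem 1** (*Oracle inequality*). *For every $n\ge6$, $p\ge2$ and every distribution with finite covariance,*
$$\mathrm{Reg}(S^\dagger)\le C\tau.$$
*The unmodified estimator satisfies*
$$\mathbb V[m]\le\mathrm{Reg}(S^*)\le\mathbb V[m]+C\tau,\qquad\mathbb E\|S^*-\Sigma^{**}\|\le C\sqrt\tau,\qquad\mathrm{Reg}(S^*)\le C\omega^2/n.$$

Convergence therefore needs no moment of order above two.

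**Corollary 1.** *Consider any sequence of dimensions and distributions with $\Sigma\ne0$, such that the variables $y_{i1}^2/\lambda_i$ (over all $n$ and all $i$ with $\lambda_i>0$) are uniformly integrable. Then $\mathrm{Reg}(S^\dagger)/\|\Sigma\|^2\to0$ and $\mathbb E\|S^*-\Sigma^{**}\|/\|\Sigma\|\to0$.*

Beyond four moments, the bound by $\tau$ does not give the best rate. A decomposition along the spectrum of $\Sigma$ improves it.

**Lemma 4.** *For $4\le q\le8$, $\;\mathbb E[R^2]\le CM_q\,n^{-(3/2-4/q)}$.*

We can now state the main result. Let
$$\gamma(q)=\begin{cases}1-2/q,&2\le q\le4,\\ 3/2-4/q,&4\le q\le8,\\ 1,&q\ge8.\end{cases}$$

**Theorem 2** (*Rates in any dimension*). *For every $n\ge6$, $p\ge2$ and every distribution with finite covariance,*
$$\mathrm{Reg}(S^\dagger)\le CM_q\,n^{-\gamma(q)}\quad\text{for all }q\ge2,\qquad\mathrm{Reg}(S^*)\le CM_q\,n^{-\gamma(q)}\quad\text{for all }q\ge4.$$
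*In particular, Assumption 2 alone gives $\mathbb E\|S^*-\Sigma^{**}\|^2\le C\sqrt{K_2}/n$.*

The case $q=4$ shows that bounded fourth moments suffice in [2, Theorem 3]. The next theorem shows that no estimator, linear or not, has a better exponent, even if it knows $q$.

**Theorem 3** (*Lower bounds*). *Let $\mathcal P_{q,p}$ be the set of distributions on $\mathbb R^p$ with $\max_i\mathbb E|y_{i1}|^q\le1$. Let $n\ge6$.*

*(i) For all $q\ge2$ and $p\ge2$, $\;\inf_{\hat\Sigma}\sup_{\mathcal P_{q,p}}\mathrm{Reg}(\hat\Sigma)\ge c/n$.*

*(ii) For $2\le q\le8$, there is a dimension $2\le p\le\sqrt n$ such that $\inf_{\hat\Sigma}\sup_{\mathcal P_{q,p}}\mathrm{Reg}(\hat\Sigma)\ge c\,n^{-\gamma(q)}$.*

*Consequently, for all $q\ge2$,*
$$c\,n^{-\gamma(q)}\le\sup_{p\ge2}\ \inf_{\hat\Sigma}\ \sup_{M_q\le1}\mathrm{Reg}(\hat\Sigma)\le C\,n^{-\gamma(q)}.$$

Since $\gamma(2)=0$, the uniform integrability in Corollary 1 cannot be dropped. The distributions used for (i) satisfy Assumption 3, so $1/n$ remains optimal under all three assumptions of [2].

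The convergence to the risk oracle in [2, Theorem 2] also holds without Assumptions 1 and 3.

**Theorem 4** (*Risk oracle*). *Suppose that $\frac1p\sum_i\mathbb E|y_{i1}|^q\le K$ for some fixed $q>4$ and $K$. Then, for any sequence of dimensions, $\mathbb E\|S^*-\Sigma^*\|^2\to0$ and $\mathbb E\|S^\dagger-\Sigma^*\|^2\to0$.*

## 4. Gaussian and Student distributions

The experiments of [2] use these two families. Two of the effects observed there can now be quantified.

### 4.1. Gaussian distribution

Three other estimators are studied in [2]:

- LW_m uses $\bar b^2$ in place of $b^2$;
- LW_r, recommended by Ledoit and Wolf, uses $\bar b_r^2=\bar b^2+\|S\|^2/(n(n-1)^2)$;
- LW_s, from ScikitLearn 1.2.2, is $(n-1)/n$ times LW_m.

The limit theorems of [2] are the same for all four, although LW_u does better in the simulations when $p>n$. A related bias of the known-mean intensity was observed numerically in [4]. The regret separates the estimators.

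**Proposition 1.** *For Gaussian data, $\mathrm{Reg}(S^*)\le C\lambda_1^2/(np)$. If moreover $\Sigma=I$ and $p\ge n$, each of LW_m, LW_r and LW_s has regret at least $2p/n^3$.*

At $\Sigma=I$, these three estimators thus lose a factor at least $c(p/n)^2$ against LW_u. None of them satisfies Theorem 2.

### 4.2. t-distribution

**Proposition 2.** *For a multivariate t-distribution with $\nu>2$ degrees of freedom, $\mathrm{Reg}(S^\dagger)\le C_\nu\|\Sigma\|^2n^{-(1-2/\nu)}$, where $C_\nu$ depends only on $\nu$. If $\nu>4$, then*
$$\mathrm{Reg}(S^*)\le C\,\frac{\nu-2}{\nu-4}\,\frac{\|\Sigma\|^2}n.$$

This covers the experiments of [2] with $\nu=4.5$, which lie outside the theory given there.

## 5. Conclusion

Optimal linear shrinkage with unknown mean requires no relation between $p$ and $n$, no condition on cross-moments, and only slightly more than two moments. One explicit estimator attains the dimension-free minimax regret $n^{-\gamma(q)}$ for all $q$ at once, and the estimator of Oriol and Miot attains it for $q\ge4$.

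For $q\ge8$ the rate is optimal in each dimension separately. For $q<8$ we have proved optimality in the least favourable dimension, and the minimax rate at a prescribed pair $(n,p)$ is left open. We have not optimized the constants.

## Appendix

By invariance we take $\mathbb Ex_1=0$ and $\Sigma=\Lambda$ in the proofs of the upper bounds, and we exclude the trivial case $\Sigma=0$. We write $v=(x_1-x_2)/\sqrt2$, with coordinates $v_i$, and $h=h_{12}=vv^\top$. Then $\mathbb Eh=\Sigma$ and $\|v_i\|_{L^q}\le\sqrt2\|y_{i1}\|_{L^q}$.

We use Hoeffding's bound [11]: a U-statistic of order $r$ on $k$ iid observations has variance at most $r/k$ times the variance of its kernel.

### A.1. Proof of Lemma 1

Let $g_{kl}=\tilde x_k^\top\tilde x_l$, and
$$t_1=\sum_kg_{kk}=(n-1)pm,\qquad t_2=\sum_{k,l}g_{kl}^2=(n-1)^2p\|S\|^2,$$
$$t_3=\sum_kg_{kk}^2=(n-1)^2p\big(\bar b^2+\|S\|^2/n\big).$$
The rows of $(g_{kl})$ sum to zero. Hence, summing over distinct indices,
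$$\sum g_{kl}^2=t_2-t_3,\qquad\sum g_{kl}g_{kl'}=2t_3-t_2,\qquad\sum g_{kl}g_{k'l'}=t_1^2+2t_2-6t_3.$$
Since $p\langle h_{12},h_{34}\rangle=\frac14(g_{13}-g_{14}-g_{23}+g_{24})^2$, we get
$$pQ=\mathbb A[g_{12}^2-2g_{12}g_{13}+g_{12}g_{34}]=\frac{(n-1)(n-2)t_2+t_1^2-n(n-1)t_3}{n(n-1)(n-2)(n-3)}.$$
Substituting the values of $t_1,t_2,t_3$ and using $\|S\|^2=d^2+m^2$ shows that $\|S\|^2-Q$ equals (1). Then
$$U=Q-2\langle S,\Sigma\rangle+\|\Sigma\|^2=\|S-\Sigma\|^2-b^2.$$

By Cauchy–Schwarz, $t_2\le t_1^2\le nt_3$. The second inequality reads $pm^2\le n\bar b^2+\|S\|^2$. As $p\ge2$, it implies $\|S\|^2\le n\bar b^2+2d^2$. Inserting these two bounds in (1), one after the other,
$$b^2\ge\frac{n-1}{n-3}\bar b^2-\frac{2\|S\|^2}{n(n-3)}\ge\bar b^2-\frac{4d^2}{n(n-3)}\ge\bar b^2-d^2.$$
Finally,
$$pnH=\frac{\sum_{k,l}(g_{kk}+g_{ll}-2g_{kl})^2}{4n(n-1)}=\frac{nt_3+t_1^2+2t_2}{2n(n-1)}\le\frac{2t_3}{n-1}.$$
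So $H\le2\bar b^2+2\|S\|^2/n\le4\bar b^2+d^2\le4b^2+5d^2$. ∎

### A.2. Proof of Lemma 2

Let $L=d+\alpha+|e|$, so that $\|S-\Sigma\|\le L$. By Lemma 1,
$$U^2=R^2(|U|+H)\le R^2\big(5|U|+4\|S-\Sigma\|^2+5d^2\big)\le R^2(5|U|+9L^2).$$
Solving this quadratic inequality gives
$$|U|\le5R^2+3RL.\tag{3}$$
We have $\alpha_2=\alpha^2+\alpha\ell$, $\;|\alpha_2|\le\alpha d$, and $\|S-\Sigma\|^2=e^2+d^2-2\alpha_2+\alpha^2$. Therefore
$$a:=d^2-b^2=2\alpha_2-\alpha^2-e^2+U=\alpha_2+\alpha\ell-e^2+U.\tag{4}$$

*Bound on $T$.* We may assume $d>0$. Then $sd^2$ is the point of $[0,d^2]$ nearest to $a$. By (3) and (4),
$$a\le2\alpha d+3Rd+5R^2+(3R\alpha-\alpha^2)+(3R|e|-e^2)\le2\alpha d+3Rd+10R^2.$$
If $d\le R$, then $sd\le R$. Otherwise $sd\le a_+/d\le2\alpha+13R$. In both cases $T\le3\alpha+13R$. This proves the claim when $\max(|\ell|,|e|,R)\ge\alpha/2$.

Suppose now that $\max(|\ell|,|e|,R)<\alpha/2$. Then $d\ge\alpha_2/\alpha=\alpha+\ell>\alpha/2$. Hence $|e|\le d$, $R\le d$ and $L\le4d$, and (3) gives $|U|\le17Rd$. Also $\alpha_2\ge0$ and $\alpha_2-d^2\le d(\alpha-d)\le d|\ell|$, so $\alpha_2$ lies within $d|\ell|$ of $[0,d^2]$. Projection on this interval is 1-Lipschitz, and so (4) yields
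$$T\le|a-\alpha_2|/d+|\ell|\le3|\ell|+|e|+17R.$$

*Bound on $sm$.* If $s>0$, then $b^2\le(1-s)d^2\le(1-s)\|S\|^2$, so $s\|S\|^2\le Q$. This also holds if $s=0$. If $\|S\|>\|\Sigma\|+R$, then $L\le2\|S\|+2\|\Sigma\|\le4\|S\|$, and by (3),
$$sm\le\frac Q{\|S\|}\le2\|\Sigma\|+\frac{|U|}{\|S\|}\le2\|\Sigma\|+17R.$$
If $\|S\|\le\|\Sigma\|+R$, the same bound follows from $sm\le\|S\|$. Since also $sm-\mu\le|e|$, the claim follows. ∎

### A.3. Proof of Lemma 3

#### A.3.1. Preliminary inequalities

*Bessel's inequality.* The variables $v_l/\sqrt{\lambda_l}$ with $\lambda_l>0$ are orthonormal in $L^2$. So, for any bounded real random variable $f$ and any indices $i,r$,
$$\sum_{l\ge r}\big(\mathbb E[fv_iv_l]\big)^2\le\lambda_r\,\mathbb E[f^2v_i^2].\tag{5}$$
Let $Z=\langle h,\Sigma+\|\Sigma\|I\rangle$. Taking $r=i$, summing over $i$ and using the symmetry of $h$, we get
$$\|\mathbb E[fh]\|^2\le2\,\mathbb E[f^2Z].\tag{6}$$

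*Truncation.* Let $Z_1,\dots,Z_n$ be independent copies of $Z$. Since $v_i^2\le y_{i1}^2+y_{i2}^2$, we have $\mathbb E\max_kZ_k\le2n\tau$. Put $t=4n\tau$, so that $\mathbb P(\max_kZ_k\le t)\ge1/2$. Restricting to the event that exactly one $Z_k$ exceeds $t$ gives $\mathbb E\max_kZ_k\ge\frac n2\mathbb E[Z\mathbf 1_{Z>t}]$. Hence
$$\mathbb E[Z\mathbf 1_{Z>t}]\le4\tau.\tag{7}$$
For $\|A\|\le1$, the variable $f=\langle h,A\rangle\mathbf 1_{Z\le t}$ is bounded. By (6), $\mathbb Ef^2=\langle\mathbb E[fh],A\rangle\le(2t\,\mathbb Ef^2)^{1/2}$. Thus
$$\mathbb E[\langle h,A\rangle^2\mathbf 1_{Z\le t}]\le2t.\tag{8}$$

*Two independent blocks.* Let $\kappa=\lfloor n/4\rfloor\ge n/7$ and $v^{(k)}=(x_{2k-1}-x_{2k})/\sqrt2$. Define the iid matrices
$$B=\frac1\kappa\sum_{k=1}^\kappa v^{(k)}v^{(k)\top}-\Sigma,\qquad B'=\frac1\kappa\sum_{k=\kappa+1}^{2\kappa}v^{(k)}v^{(k)\top}-\Sigma.$$
Then $U=\mathbb A[\langle B,B'\rangle]$. Since $Q\ge0$,
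$$\mathbb A[\|B\|^2]=\frac{nH}\kappa+\Big(1-\frac1\kappa\Big)Q-2\langle S,\Sigma\rangle+\|\Sigma\|^2\le U+7H.\tag{9}$$

*Hájek projection.* Let $F$ be a matrix-valued function of $(v^{(1)},\dots,v^{(\kappa)})$, invariant under permutations, with $|F|\le1$. Set $f(v)=\mathbb E[F\mid v^{(1)}=v]-\mathbb EF$, with entries $f_a$. The sum $\sum_kf(v^{(k)})$ is an orthogonal projection of $F$ in $L^2$, and its terms are orthogonal. Therefore
$$|f|\le2,\qquad\mathbb E|f|^2\le\frac{\mathbb E|F|^2}\kappa,\qquad\mathbb E[F\otimes B]=\mathbb E[F\otimes(h-\Sigma)]=\mathbb E[f\otimes h].\tag{10}$$

#### A.3.2. The self-normalized term

By Cauchy–Schwarz for $\mathbb A$,
$$(pU)^2\le\mathbb A\Big[\frac{(B,B')^2}{|B||B'|}\Big]\;\mathbb A[|B||B'|].$$
The last factor is at most $\mathbb A[|B|^2]\le7p(|U|+H)$ by (9). Take $F=B/|B|$ and $F'=B'/|B'|$. The fraction equals $(F\otimes B,F'\otimes B')$, an inner product of iid integrable tensors. So (10) gives
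$$\mathbb E[R^2]\le\frac7p\,\big|\mathbb E[F\otimes B]\big|^2=7\sum_a\|\mathbb E[f_ah]\|^2.$$
By (6), (7) and (10), this is at most $14\,\mathbb E[|f|^2Z]\le14(t/\kappa+16\tau)\le C\tau$.

Each $f_a$ is centered, so we also have
$$\|\mathbb E[f_ah]\|^2=\sup_{\|A\|\le1}\mathrm{Cov}[f_a,\langle h,A\rangle]^2\le\omega^2\,\mathbb Ef_a^2.$$
This gives $\mathbb E[R^2]\le7\omega^2/\kappa$.

#### A.3.3. The linear terms

Let $S^{(k)}$ be the sample covariance of $k$ observations, with $k=n$ or $k=\lfloor n/3\rfloor$. For $\|A\|\le1$, write $\langle S^{(k)}-\Sigma,A\rangle=L'+L''$, where $L'$ and $L''$ are the centered U-statistics with kernels $\langle h,A\rangle\mathbf 1_{Z\le t}$ and $\langle h,A\rangle\mathbf 1_{Z>t}$. By (8) and Hoeffding's bound,
$$\mathbb E[L'^2]\le4t/k\le C\tau,\qquad\mathbb E|L''|\le2\,\mathbb E[|\langle h,A\rangle|\mathbf 1_{Z>t}].$$

For $\rho\ge0$ we have $\min((L'+L'')^2,\rho^2)\le2L'^2+2\rho|L''|$. Both pairs $(A,\rho)=((\Sigma-\mu I)/\alpha,\alpha)$ and $(A,\rho)=(I,\|\Sigma\|)$ satisfy $\rho|\langle h,A\rangle|\le Z$. With (7), this proves the two truncated bounds.

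For $A=I$, we also have $(\mathbb E|L''|)^2\le4\mu\,\mathbb E[\langle h,I\rangle\mathbf 1_{Z>t}]\le16\tau$. Hence
$$\big(\mathbb E|\langle S^{(k)},I\rangle-\mu|\big)^2\le C\tau.$$
For $k=n$, this is the bound on $(\mathbb E|e|)^2$. Finally, let $e_1,e_2,e_3$ be the independent errors of the three group estimates of $\mu$. At least two of them are as large as $|\tilde m-\mu|$ in absolute value. So
$$\mathbb E[(\tilde m-\mu)^2]\le\sum_{i<j}\mathbb E|e_ie_j|=3(\mathbb E|e_1|)^2\le C\tau.\qquad∎$$

### A.4. Proof of Theorem 1

We have $|\max(\tilde m,sm)-\mu|\le|\tilde m-\mu|+(sm-\mu)_+$ and $\mathbb Ee^2=\mathbb V[m]$. The statements involving $\tau$ then follow from (2) and Lemmas 2 and 3. For the last one, Hoeffding's bound shows that $\mathbb Ee^2$ and $\mathbb E\ell^2$ are at most $2\omega^2/n$, and Lemma 3 gives $\mathbb ER^2\le C\omega^2/n$. ∎

### A.5. Proof of Corollary 1

Let $\eta_i=y_{i1}^2/\lambda_i$. The weights $\lambda_i(\lambda_i+\|\Sigma\|)/p$ sum to at most $2\|\Sigma\|^2$. Moving the maximum inside the sum that defines $\tau$, we get, for every $u>0$,
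$$\tau\le2\|\Sigma\|^2\Big(\frac un+\max_i\mathbb E[\eta_i\mathbf 1_{\eta_i>u}]\Big).\tag{11}$$
Take $u=\sqrt n$ and apply Theorem 1. ∎

### A.6. Proof of Lemma 4

#### A.6.1. Dyadic decomposition

Assume $M_q<\infty$. For $j\ge0$ with $2^j\le p$, let $\Pi_j$ keep the entries $(i,l)$ of a matrix with $2^j\le\max(i,l)<2^{j+1}$ and set the others to zero. Put $B_j=\Pi_jB$. If $\lambda_{2^j}=0$, then $B_j=0$ almost surely, and we discard that $j$. With coordinate indices always at most $p$, define
$$Y_j=\sum_{i<2^{j+1}}v_i^2,\qquad W_j=\|Y_j\|_{L^{q/2}},\qquad c_j=\frac{2^j\lambda_{2^j}}{\sqrt\kappa}.$$
Note that $|\Pi_jh|\le Y_j$. Because the eigenvalues are nonincreasing,
$$2^j\lambda_{2^j}\le\mathbb EY_j,\qquad\sum_{i\le j}2^i\lambda_{2^i}\le2\,\mathbb EY_j.\tag{12}$$

Let $\bar Y_j$ be the mean of $Y_j$ over $v^{(1)},\dots,v^{(\kappa)}$, and set
$$G_j=\{\bar Y_j\ge\mathbb EY_j/2\},\qquad D_j=|B_j|+c_j\mathbf 1_{G_j}.$$
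Define $B_j'$ and $D_j'$ in the same way from the second block. Applying (12) to the largest $j$ for which $G_j$ occurs, if there is one, gives
$$\sum_jc_j\mathbf 1_{G_j}\le4\kappa^{-3/2}\sum_{k\le\kappa}|v^{(k)}|^2,\qquad\text{and so}\qquad\sum_jc_j^2\mathbf 1_{G_j}\le16\kappa^{-2}\sum_{k\le\kappa}|v^{(k)}|^4.$$
We have $\mathbb A[|v|^4]=pnH$ and $\sum_j|B_j|^2=|B|^2$. Together with (9), this gives
$$\mathbb A\Big[\sum_jD_jD_j'\Big]\le\mathbb A\Big[\sum_jD_j^2\Big]\le Cp(|U|+H).$$
Now apply Cauchy–Schwarz to $pU=\mathbb A[\sum_j(B_j,B_j')]$ with weights $D_jD_j'$. As in A.3.2, we obtain
$$\mathbb E[R^2]\le\frac Cp\sum_j\mathbb E\Big[\frac{(B_j,B_j')^2}{D_jD_j'}\Big]=\frac Cp\sum_j\Big|\mathbb E\Big[\frac{B_j}{D_j}\otimes B_j\Big]\Big|^2.\tag{13}$$

#### A.6.2. Bound on one term

Fix $j$. Write $B_j/D_j=F_1+F_2$, where $F_1=B_j/(|B_j|+c_j)$ and $|F_2|\le\mathbf 1_{G_j^c}$. Let $\psi_1(v)$ and $\psi_2(v)$ be the values of $|f(v)|$ associated with $F_1$ and $F_2$ in (10).

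By (5) with $r=2^j$, we have $|\Pi_j\mathbb E[gh]|^2\le2\lambda_{2^j}\mathbb E[g^2Y_j]$ for every bounded real $g$. Applying this to each entry of the two projections,
$$\Big|\mathbb E\Big[\frac{B_j}{D_j}\otimes B_j\Big]\Big|^2\le4\lambda_{2^j}\,\mathbb E[(\psi_1^2+\psi_2^2)Y_j].\tag{14}$$
We will use that $0\le\psi\le2$ implies $\|\psi\|_{L^r}\le2(\mathbb E\psi^2)^{1/r}$ for $2\le r\le\infty$.

*The term in $\psi_1$.* The map $A\mapsto A/(|A|+c_j)$ is $1/c_j$-Lipschitz. Replacing $v^{(1)}$ by an independent copy therefore shows that $\psi_1\le(Y_j+\mathbb EY_j)/(\kappa c_j)$. We use this bound for one of the two factors $\psi_1$. For the other we use $\mathbb E\psi_1^2\le1/\kappa$ and Hölder's inequality with $1/r=1-4/q\le1/2$:
$$\lambda_{2^j}\mathbb E[\psi_1^2Y_j]\le\frac{\mathbb E[\psi_1(Y_j+\mathbb EY_j)Y_j]}{2^j\sqrt\kappa}\le\frac{2W_j^2\|\psi_1\|_{L^r}}{2^j\sqrt\kappa}\le\frac{4W_j^2}{2^j}\,\kappa^{-(3/2-4/q)}.$$

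*The term in $\psi_2$.* We have $\mathbb E\psi_2^2\le\mathbb P(G_j^c)/\kappa$. Chebyshev's inequality gives $\mathbb P(G_j^c)^{1/2}\le2W_j/(\sqrt\kappa\,\mathbb EY_j)$. Since $1-2/q\ge1/2$, Hölder's inequality and (12) yield
$$\lambda_{2^j}\mathbb E[\psi_2^2Y_j]\le4\lambda_{2^j}W_j\Big(\frac{\mathbb P(G_j^c)}\kappa\Big)^{1-2/q}\le\frac{8W_j^2}{2^j}\,\kappa^{-(3/2-2/q)}.$$

Hence (14) is at most $C\,2^{-j}W_j^2\,n^{-(3/2-4/q)}$.

#### A.6.3. Summation

The last step is a dyadic form of Hardy's inequality. Let $w_i=\|v_i\|_{L^q}^2$. By the inequalities of Minkowski and Cauchy–Schwarz,
$$W_j^2\le\Big(\sum_{i<2^{j+1}}w_i\Big)^2\le C\,2^{j/2}\sum_{i<2^{j+1}}\sqrt i\,w_i^2.$$
Therefore
$$\sum_j2^{-j}W_j^2\le C\sum_i\sqrt i\,w_i^2\sum_{j:\,2^{j+1}>i}2^{-j/2}\le C\sum_iw_i^2\le CpM_q.$$
Inserting this in (13) proves the lemma. ∎

### A.7. Proof of Theorem 2

Let $2\le q\le4$. The expected maximum of $n$ copies of a nonnegative variable is at most $n^{2/q}$ times its $L^{q/2}$ norm. So
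$$\tau\le n^{2/q-1}\,\frac1p\sum_i(\lambda_i+\|\Sigma\|)\|y_{i1}\|_{L^q}^2\le2M_q\,n^{-(1-2/q)},$$
and Theorem 1 gives the bound for $S^\dagger$.

Let $q\ge4$. For diagonal $A$ with $\|A\|\le1$, we have $\mathbb E\langle h,A\rangle^2\le\frac1p\sum_i\mathbb Ev_i^4\le4M_4$. By Hoeffding's bound, $\mathbb Ee^2$, $\mathbb E\ell^2$ and $\mathbb E(\tilde m-\mu)^2\le3\mathbb Ee_1^2$ are all at most $CM_q/n$. Lemma 4, applied with exponent $\min(q,8)$, gives $\mathbb ER^2\le CM_qn^{-\gamma(q)}$. The bounds for $S^*$ and $S^\dagger$ follow from (2) and Lemma 2. ∎

### A.8. Proof of Theorem 3

Let $P_0,P_1$ be two distributions, with covariances $\Sigma_0,\Sigma_1$ and sample laws $P_0^n,P_1^n$. On a given sample, $\Sigma_0^{**}-\Sigma_1^{**}$ is the projection of $\Sigma_0-\Sigma_1$ on $\mathrm{span}(I,S)$. Every estimator satisfies
$$\mathrm{Reg}_{P_0}(\hat\Sigma)+\mathrm{Reg}_{P_1}(\hat\Sigma)\ge\frac12\int\|\Sigma_0^{**}-\Sigma_1^{**}\|^2\,\min(dP_0^n,dP_1^n).\tag{15}$$

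*Part (i).* Under $P_j$, let $x$ be a vector of independent uniform signs with probability $\pi_j$, and zero otherwise. Take $\pi_0=1/2$ and $\pi_1=1/2+1/(4\sqrt n)$. Both laws belong to $\mathcal P_{q,p}$, with $\Gamma=I$, and $\Sigma_j^{**}=\Sigma_j=\pi_jI$. The chi-square divergence of $P_1^n$ from $P_0^n$ is $(1+\frac1{4n})^n-1\le1$, so their total variation distance is at most $1/2$. The right side of (15) is then at least $1/(64n)$.

*Part (ii).* We place all the variance of one direction in an event of probability $1/n$. Set
$$p_0=\min(n^{1-2/q},n^{1/2}),\qquad p=\max(2,\lfloor p_0\rfloor),\qquad\sigma=\frac{p_0}{16\,n^{1-2/q}}\le\frac1{16}.$$
Then $p_0/2\le p\le2p_0$ and $p^2\le n$. Let $u=(1,\dots,1)^\top/\sqrt p$ and $g\sim\mathcal N(0,I-uu^\top)$. Independently, let $\zeta$ equal $\pm\sqrt n$ with probability $1/(2n)$ each, and zero otherwise. Define
$$P_0:\ x=\sqrt\sigma\,(g+\zeta u),\qquad P_1:\ x=\sqrt\sigma\,g.$$
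The covariances are $\Sigma_0=\sigma I$ and $\Sigma_1=\sigma(I-uu^\top)$.

A standard Gaussian variable has $L^8$ norm less than 2, so $P_1\in\mathcal P_{q,p}$. Under $P_0$, with $\Gamma=I$,
$$\|y_{i1}\|_{L^q}\le\sqrt\sigma\big(2+n^{1/2-1/q}p^{-1/2}\big)\le\tfrac12+\tfrac{\sqrt2}4<1.$$
So $P_0\in\mathcal P_{q,p}$ as well. Moreover, $P_0^n\ge(1-1/n)^nP_1^n\ge P_1^n/4$.

Under $P_1$, almost surely $Su=0$ and $d>0$. Projecting on the direction $S-mI$ gives
$$\|\Sigma_0^{**}-\Sigma_1^{**}\|^2\ge\frac{\langle\Sigma_0-\Sigma_1,S-mI\rangle^2}{d^2}=\frac{\sigma^2m^2}{p^2d^2}.\tag{16}$$
Still under $P_1$, we have $\mathbb Em=\sigma(1-1/p)\ge\sigma/2$. The Wishart identity $\mathbb E|S-\Sigma_1|^2=((\mathrm{tr}\,\Sigma_1)^2+\mathrm{tr}\,\Sigma_1^2)/(n-1)$ gives
$$\mathbb Ed^2\le\mathbb E\|S-\sigma I\|^2=\sigma^2\Big(\frac1p+\frac{p-1}{n-1}\Big)\le\frac{2\sigma^2}p.$$
By Cauchy–Schwarz, $\mathbb E[m^2/d^2]\ge(\mathbb Em)^2/\mathbb Ed^2\ge p/8$. The right side of (15) is thus at least
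$$\frac{\sigma^2}{64p}\ge c\,p_0\,n^{-(2-4/q)}=c\,n^{-\gamma(q)}.$$

This bound does not rely on the freedom to choose $\Gamma$ for $P_0$. Replace $x$ by $Dx$ in both laws, with $D$ diagonal and with distinct entries in $(0,1)$. Then $\Sigma_0$ has simple eigenvalues, and both laws stay in $\mathcal P_{q,p}$. As $D\to I$, the expectation of the middle term of (16) tends to its value at $D=I$, by bounded convergence.

The last assertion of the theorem follows from Theorem 2, since $M_q\le1$ on $\mathcal P_{q,p}$. ∎

### A.9. Proof of Theorem 4

Since $M_q\le K^{4/q}$, Theorem 2 reduces the claim to $\Delta:=\mathbb E\|\Sigma^*-\Sigma^{**}\|^2\to0$. We have $\|\Sigma^{**}-\Sigma\|^2=\alpha^2-\alpha_2^2/d^2$, so Remark 1 gives
$$\Delta=\mathbb E[\alpha_2^2/d^2]-\alpha^4/\delta^2\le\alpha^2.$$
Arguing along subsequences, we may assume that $\alpha$, and hence $\delta$, is bounded away from zero. By A.7, $\ell$, $e$ and $R$ tend to zero in $L^2$. Also $\alpha_2=\alpha^2+\alpha\ell$, and $\alpha_2^2/d^2\le\alpha^2$ is bounded. It is therefore enough to show that $d^2/\delta^2\to1$ in probability.

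By (4),
$$d^2-\delta^2=2\alpha\ell-e^2+U+(b^2-\beta^2).$$
From (3) and $\mathbb Ed^2\le\delta^2$ we get $\mathbb E|U|=o(\delta)$. Only the last term remains.

Expand $\|S\|^2$ according to the overlap of two pairs of indices. Lemma 1 then gives
$$b^2=\mathbb A\big[\theta_2\|h_{12}\|^2+\theta_1\langle h_{12},h_{13}\rangle-(\theta_1+\theta_2)\langle h_{12},h_{34}\rangle\big],$$
with $\theta_1=\frac{4(n-2)}{n(n-1)}$ and $\theta_2=\frac2{n(n-1)}$. It also gives $\mathbb Eb^2=\beta^2$. Now $\|h\|^2=p(|v|^2/p)^2$, and $|v|^2/p$ is bounded in $L^{q/2}$. So $(n/p)b^2$ is a U-statistic of order four whose kernel is bounded in $L^{q/4}$, and hence uniformly integrable. Truncating the kernel at $n^{1/4}$ and applying Hoeffding's bound, we get $\mathbb E|b^2-\beta^2|=o(p/n)$.

It remains to check that $p/n=O(\delta^2)$. Hölder's inequality gives $\alpha^2\le\|\Sigma\|^2\le\mu^{(q-4)/(q-2)}K^{2/(q-2)}$, so $\mu$ is bounded away from zero. Since $S$ has rank less than $n$, we have $\|S\|^2\ge pm^2/n$. Taking expectations gives $\delta^2+\mu^2\ge p\mu^2/n$. Thus $p/n\le1+\delta^2/\mu^2=O(\delta^2)$. ∎

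### A.10. Proof of Proposition 1

For symmetric $A$ with $\|A\|\le1$, we have $\mathbb V[\langle h,A\rangle]=2\,\mathrm{tr}((A\Sigma)^2)/p^2\le2\lambda_1^2/p$. Theorem 1 gives the first claim.

Let $\Sigma=I$ and $p\ge n$. Then $\Sigma^{**}=I$, and the Wishart moments give
$$\mathbb E\|S-I\|^2=\frac{p+1}{n-1},\qquad\mathbb Ed^2=\frac{p+1-2/p}{n-1}\le\frac{7p}{6(n-1)},\qquad\mathbb E\|S\|^2=\frac{n+p}{n-1}\le\frac{2p}{n-1}.$$
Each vector $\sqrt{n/(n-1)}\,\tilde x_k$ is standard Gaussian, so $\mathbb E\bar b^2=\frac1n\big(p+1-\frac{p+1}{n-1}\big)$. Hence
$$\mathbb E[d^2-\bar b_r^2]\ge\frac{2p}{n(n-1)}\Big(1-\frac1{(n-1)^2}\Big)\ge\frac{1.9\,p}{n(n-1)}.$$
The traceless parts of LW_r and LW_m have norm at least $(d^2-\bar b_r^2)_+/d$. By Cauchy–Schwarz, their expected squared norms are at least
$$\frac{(\mathbb E[d^2-\bar b_r^2])^2}{\mathbb Ed^2}\ge\frac{3p}{n^3}.$$
For LW_s, this bound is multiplied by $(1-1/n)^2\ge25/36$. ∎

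### A.11. Proof of Proposition 2

The variables $\eta_i$ in (11) have a common law, with $\mathbb E[\eta_i\mathbf 1_{\eta_i>u}]\le C_\nu u^{1-\nu/2}$. Taking $u=n^{2/\nu}$ and applying Theorem 1 proves the first claim.

Let $\nu>4$. Write $x_k=\sqrt{\rho_k}\,g_k$, where $g_k\sim\mathcal N(0,\Sigma)$ and $\rho_k\sim(\nu-2)/\chi^2_\nu$ are independent. Then $v$ has the law of $\sqrt{(\rho_1+\rho_2)/2}\;g_1$. For $\|A\|\le1$,
$$\mathbb E\langle h,A\rangle^2\le\mathbb E[\rho_1^2]\Big(\|\Sigma\|^2+\frac{2\lambda_1^2}p\Big)\le3\,\frac{\nu-2}{\nu-4}\,\|\Sigma\|^2.$$
The last bound of Theorem 1 gives the second claim. ∎
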